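# Minimax-Optimal Split Finding for Vertical Federated Boosted Trees under Bilateral Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated XGBoost, one party holds the gradients of $n$ instances and another holds $l$ candidate splits. Zhang et al. asked for a protocol that finds a good split while giving differential privacy to both, and proposed MaskedXGBoost. Their analysis treats one candidate at a time and requires noise linear in the size of the child node. Their guarantee for the gradients also does not cover the receiver's whole view. In this paper, we determine the best utility attainable under record-level privacy for both views. Let $a\le1$ be the gradient holder's budget and $b\le1$ the split holder's. Above an explicit sample size, the optimal expected loss in splitting score is

$$\Theta\left(\frac{\sqrt n}{a}\sqrt{\ln\Big(1+\frac{l\,a^2}{\max(a,b)^2}\Big)}\right).$$

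A purely private protocol attains this rate. The lower bound allows any number of rounds and approximate privacy. We also prove that the message pattern of MaskedXGBoost can lose a factor $\sqrt{\ln l}$, however its noise is designed.

## 1 Introduction

Vertical federated learning lets organizations train a model on different attributes of the same users. For boosted trees such as XGBoost [2], the central step is the choice of a split at a node. The *active party* (AP) knows the labels, and hence the gradients and Hessians. The *passive party* (PP) knows the features that define the candidate splits. Both inputs are sensitive, so we want the choice to be differentially private (DP) in both directions.

**Existing Solutions.** Encryption-based systems [3] are accurate but expensive. Other systems perturb the gradients [21] or the features [22]. In MaskedXGBoost, Zhang et al. [1] let PP design noise that nearly cancels in the splitting score. They give one utility theorem and one privacy theorem for each party. Section 3.2 explains the limits of those theorems.

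The theory of two-party DP gives lower bounds for one inner product [4, 5] and rates for one correlation [6]. It also gives rates up to logarithmic factors for linear regression with restricted interaction [7]. To our knowledge, the cost of choosing among many candidates has not been determined.

**Our Contributions.**

- **(C1) The Minimax Rate.** Our main result, Theorem 5, establishes the rate in the abstract up to absolute constants. For pure privacy with $b\le a\,l^{1/4}$, which includes equal budgets, it gives the rate for every $n$ above an absolute constant:
$$\min\Big\{n,\ \frac{\sqrt{n\ln l}}a+\frac{\ln l}{ab}\Big\}.$$
- **(C2) ShortlistXGBoost.** We give an optimal protocol. It is purely private for both complete views, and its budgets cover all candidates together (Theorems 1–3).
- **(C3) A Lower Bound for Unrestricted Interaction.** PP can direct its budget toward candidates that look promising. We bound what this achieves by making each party silently stop using its input once it has leaked too much (Lemma 2 and Theorem 4).
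- **(C4) Necessity of More Messages.** When $b\ge a\sqrt l$, every protocol with the message pattern PP, AP, PP of [1] is suboptimal by a factor of order $\sqrt{\ln l}$.

## 2 Preliminaries

### 2.1 XGBoost

At a node, AP holds records $(g_i,h_i)$ for $i\le n$. PP holds a matrix $M\in\{0,1\}^{n\times l}$ whose column $m_j$ marks the instances that candidate $j$ sends left. Put $G=\sum_i g_i$, $g_j^L=m_j^\top g$ and $g_j^R=G-g_j^L$. Define $H,h_j^L,h_j^R$ in the same way. The splitting score is

$$L_j=\frac12\left(\frac{(g_j^L)^2}{h_j^L+\lambda}+\frac{(g_j^R)^2}{h_j^R+\lambda}-\frac{G^2}{H+\lambda}\right)-\gamma .$$

We assume $0<\lambda\le n$ and $|g_i|\le h_i\le1$. The second condition holds for squared loss with clipped residuals. Logistic loss with bounded margins has $|g_i|\le Bh_i$ for a constant $B$. Dividing $g$ by $B$ then only rescales score differences by $B^{-2}$.

**Extending the Score.** Noisy Hessian sums can be negative, so we use an extension of the score. Let $\sigma_{ij}=2M_{ij}-1$ and

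$$S_j=\sum_i(g_i,\ h_i,\ \sigma_{ij}g_i,\ \sigma_{ij}h_i),\qquad \phi(g,h)=\max_{|w|\le1}\Big\{gw-\frac{(h+\lambda)w^2}2\Big\},$$

$$F(G,H,U,V)=\phi\Big(\frac{G+U}2,\frac{H+V}2\Big)+\phi\Big(\frac{G-U}2,\frac{H-V}2\Big).$$

Both $\phi$ and $F$ are 1-Lipschitz for the $\ell_1$ norm. If $|g|\le h$, then $\phi(g,h)=g^2/(2(h+\lambda))$. Hence $L_j-F(S_j)$ does not depend on $j$, and $0\le F(S_j)\le n/2$.

### 2.2 Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa. A mechanism is $(\varepsilon,\delta)$-DP if replacing one record gives $(\varepsilon,\delta)$-close outputs. We use adaptive composition, post-processing, the Laplace mechanism [10] and the exponential mechanism [11].

**Randomized Response** [12, 13]**.** Let $\chi_\varepsilon=\coth(\varepsilon/2)$, which is at most $3/\varepsilon$ for $\varepsilon\le1$. For $z\in[-1,1]$, let $\mathrm{RR}_\varepsilon(z)$ equal $\pm\chi_\varepsilon$ with probability $(1\pm z/\chi_\varepsilon)/2$. This one-bit message has mean $z$ and is $(\varepsilon,0)$-DP.

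### 2.3 Notations

Throughout, $l\ge2$, logarithms are natural, and $c,C$ are positive absolute constants. The symbol $\asymp$ means equality up to such constants.

| Notation | Description |
|---|---|
| $a,b\in(0,1]$ | Budgets $\varepsilon_{\rm AP}$ and $\varepsilon_{\rm PP}$ |
| $\omega$ | $\max(a,b)^2/l$ |
| $\Gamma$ | $\ln(1+a^2/\omega)$ |
| $k_*$ | $\min\{l,\lceil b^2/a^2\rceil\}$ |

## 3 Problem Statement and Existing Solutions

### 3.1 Problem Statement

**Federated Split Finding.** A protocol $\Pi$ uses private coins, finite message alphabets and any finite number of rounds. Public coins can be sent as a message. The transcript $T$ ends with an index $J$. The *regret* of the protocol is

$$R(\Pi)=\sup_{g,h,M}\ \mathbb E\big[\max_jL_j-L_J\big].$$

**Threat Model and Design Goals.** The parties are honest but curious, and computationally unbounded. A party's view consists of its input, its coins and $T$.

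- **G1: Privacy.** PP's view is $(a,\delta)$-DP under replacement of one record $(g_i,h_i)$. AP's view is $(b,\delta)$-DP under replacement of one entire row of $M$.
- **G2: Utility.** The regret is within a constant factor of $R^*_\delta$, the infimum over protocols satisfying G1.
- **G3: Efficiency.** No cryptographic operations are used.

### 3.2 Existing Solutions

**MaskedXGBoost.** For each candidate, PP sends $W$ nondegenerate Gaussian vectors. AP returns $g$ plus a linear combination of them, and likewise for $h$. Three features of the analysis in [1] motivate our formulation.

First, its Theorem 2 concerns the law of AP's reply averaged over these vectors, although PP knows them. Suppose $W<n$ and fix $g\ne g'$. The event that the reply minus $g$ lies in their span has probability one on input $g$ and zero on input $g'$. So PP's view is not $(\varepsilon,\delta)$-DP for any $\delta<1$.

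Second, the hypothesis of that theorem forces the noise scale in its utility theorem to satisfy $\kappa\ge n_A\mu\sqrt{2\ln(1/\delta)}/a$. Here $n_A$ is the size of the left child and $\mu$ is the gradient range. The cause is that any two gradient vectors are treated as neighbors.

Under that adjacency, linear regret is unavoidable. Take $h_i=1$ and two balanced orthogonal sign columns, and let $g$ equal either column. On one of the two inputs, the protocol errs with probability at least $(1-\delta)/(1+e^a)$, and an error costs at least $n/6$. We therefore use the standard record-level adjacency for AP.

Third, its Theorem 3 protects a single splitting vector and requires a budget above $W\ln2$ for that vector alone.

**Direct Use of Known Tools.** Suppose one party randomizes its data and the other selects. For large $n$, this gives regret $O(\sqrt{n\ln l}\,\min\{1/a,\sqrt l/b\})$. For small budgets, combining the information bounds of [4] and [8] with Fano's inequality leads to a lower bound of order $\sqrt{n\ln l}/\max(a,b)$. These differ by as much as $\sqrt l$. Theorem 5 shows that neither is tight in general.

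## 4 Our Proposal: ShortlistXGBoost

### 4.1 Overview

The protocol has a parameter $k\in\{1,\dots,l\}$. PP uses AP's randomized data to shortlist $k$ candidates. AP then uses PP's randomized data to choose among them. PP thus spreads its randomized responses over only $k$ columns.

### 4.2 Shortlisting

**(S1) Initialization.** Publicly divide the candidates into $k$ nonempty groups, each of size at most $s=\lceil l/k\rceil$.

**(S2) Information Noising in AP.** For every $i$, AP sends $\tilde g_i=\mathrm{RR}_{a/4}(g_i)$ and $\tilde h_i=\mathrm{RR}_{a/4}(h_i)$.

**(S3) Group Selection in PP.** PP computes $\tilde S_j$ by substituting $\tilde g,\tilde h$ into $S_j$. Independently for each group, it announces one candidate, drawn with probability proportional to $\exp(\nu F(\tilde S_j))$. Here $\nu=b/(16k\chi_{a/4})$.

### 4.3 Knockout

**(S4) Joint Elimination.** For $r=1,2,\dots$, repeat the following while the number $k_r$ of survivors is at least two. Set $a_r=2^{-r/4}a/12$ and $b_r=2^{-r/4}b/12$.

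1. For each $i$, PP draws a uniform survivor $j(i)$. It sends $j(i)$ and $z_i=\mathrm{RR}_{b_r}(\sigma_{i,j(i)})$.
2. AP computes $G$ and $H$. For each survivor $j$, it also computes
$$k_r\sum_{i:j(i)=j}z_ig_i\qquad\text{and}\qquad k_r\sum_{i:j(i)=j}z_ih_i .$$
It adds independent Laplace noise of scale $6k_r\chi_{b_r}/a_r$ to each of these $2k_r+2$ numbers. This gives an estimate $\hat S_j$ of each survivor's $S_j$.
3. The survivors are paired in index order, with at most one bye. From each pair, AP announces the candidate with the larger $F(\hat S_j)$, and the other is eliminated.

### 4.4 Putting Things Together

The last survivor is the output. The protocol takes $O(\ln 2k)$ rounds. AP sends $2n+O(k+\ln l)$ bits, and PP sends $O(k\ln l+n\ln^2k)$ bits. MaskedXGBoost sends more than $ln(W+2)$ real numbers per node.

## 5 Theoretical Analysis

### 5.1 Utility Analysis

**Theorem 1.** *For every $n$ and every $k\in\{1,\dots,l\}$, ShortlistXGBoost has regret at most*

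$$C\left(\frac{\sqrt{n\ln s}}a+\frac{\sqrt{n(k-1)}}b+\frac{k\ln(2s)}{ab}\right),\qquad s=\lceil l/k\rceil .$$

Appendix A contains the proof. A longer shortlist reduces the first term and increases the second.

### 5.2 Privacy Analysis: Active Party

**Theorem 2.** *In ShortlistXGBoost, PP's whole view is $(a,0)$-DP with respect to AP's records.*

### 5.3 Privacy Analysis: Passive Party

**Theorem 3.** *In ShortlistXGBoost, AP's whole view is $(b,0)$-DP with respect to the rows of $M$.*

Both theorems are proved in Appendix B. The budgets may be arbitrarily small, and they include the release of the chosen index.

### 5.4 Optimality Analysis

**Theorem 4.** *There is an absolute constant $n_*$ with the following property. Let $n\ge n_*$ and $0\le\delta\le\omega/300$, and let $\Pi$ satisfy G1.*

1. *$R(\Pi)\ge c\min\{n,\sqrt{n\Gamma}/a\}$.*
2. *If $\delta=0$, then $R(\Pi)\ge c\min\{n,\ln l/(ab)\}$.*
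3. *If $\Pi$ has three messages, sent by PP, AP and PP in that order, then $R(\Pi)\ge c\min\{n,\sqrt{n\ln l/(a^2+\omega)}\}$.*

The proof is in Appendices C and D. When no column is correlated with the gradients, PP leaks only $O(n\omega)$ information about a typical column. When one column is correlated, PP may notice and leak much more about it. We show that PP is unlikely to reach that point unless the correlation is already large.

Together, the four theorems give our main result, which is proved in Appendix E.

**Theorem 5 (Minimax Regret).** *Let $n\ge n_*$.*

1. *If $0\le\delta\le\omega/300$ and $n\ge k_*\ln l/\min(a,b)^2$, then*
$$R^*_\delta\asymp\frac{\sqrt{n\Gamma}}a .$$
2. *If $b\le a\,l^{1/4}$, then*
$$R_0^*\asymp\min\Big\{n,\ \frac{\sqrt{n\ln l}}a+\frac{\ln l}{ab}\Big\}.$$

*ShortlistXGBoost attains the first rate with $k=k_*$ and the second with $k=1$.*

Part 1 has three regimes.

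| Budgets | Minimax regret |
|---|---|
| $b\le a$ | $\sqrt{n\ln l}/a$ |
| $a\le b\le a\sqrt l$ | $\sqrt{n\ln(1+la^2/b^2)}/a$ |
| $b\ge a\sqrt l$ | $\sqrt{nl}/b$ |

MaskedXGBoost aims to spend PP's privacy in order to reduce the effect of AP's noise. At the sample sizes of part 1, that trade gains only a constant factor until $b/a$ reaches $l^{1/2-o(1)}$.

## 6 Related Work

**Two-Party Differential Privacy.** McGregor et al. [4] proved nearly $\sqrt n$ lower bounds for one inner product and connected DP to information cost. Haitner et al. [5] removed a logarithmic loss. Chakraborty, Auddy and Cai [6] treated one correlation under unequal budgets. Their regression results [7] allow two messages per fresh block of samples. Haghifam et al. [23] study two parties holding different users. Our lower bound allows every record to be reused in every round.

**Selection.** Lower bounds for private selection are known in the central [19] and local [20] models. Step S4 adapts the geometric error schedule of median elimination [14] and knockout tournaments [15].

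**Information Inequalities.** We rely on an inequality of Hadar, Liu, Polyanskiy and Shayevitz [8], which builds on Liu, Cuff and Verdú [9]. Comparing with a null instance on which a typical candidate receives little attention is familiar from bandits [16]. Braverman and Weinstein [17] stop protocols according to the information revealed, which they track through extra communication. In our truncation, a party stops without announcing it.

## 7 Conclusion and Future Work

We determined the minimax regret of bilaterally private split finding and attained it with a purely private protocol. The results concern one node and arbitrary candidate matrices. We have not optimized constants or run experiments.

When $b>a\,l^{1/4}$ and $n<k_*\ln l/a^2$, our upper and lower bounds remain valid but need not match. Closing that gap is open, as are the optimal rates for nested threshold candidates and for a whole ensemble.

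## Appendix A: Proof of Theorem 1

**Shortlisting.** Consider a group that contains an optimal candidate. If $s=1$, nothing is lost, so assume $s\ge2$.

Each coordinate of $\tilde S_j-S_j$ is a sum of $n$ independent centered variables, each with range of length $2\chi_{a/4}$. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{j\text{ in the group}}\|\tilde S_j-S_j\|_1\le4\chi_{a/4}\sqrt{2n\ln(2s)} .$$

Under the sampling law in S3, the mean of $\nu F(\tilde S_j)$ equals $\ln\sum_je^{\nu F(\tilde S_j)}$ minus the entropy of that law. It is therefore at least $\nu\max_jF(\tilde S_j)-\ln s$. Since $F$ is 1-Lipschitz, the expected loss in true score is at most

$$8\chi_{a/4}\sqrt{2n\ln(2s)}+\frac{\ln s}\nu\le C\Big(\frac{\sqrt{n\ln s}}a+\frac{k\ln s}{ab}\Big).$$

**Knockout.** This stage is empty when $k=1$. Otherwise, condition on the history before round $r$.

Each variable $k_r\mathbf 1\{j(i)=j\}z_ig_i$ has mean $\sigma_{ij}g_i$ and variance at most $k_r\chi_{b_r}^2$. The same holds with $h_i$ in place of $g_i$. Thus every survivor satisfies

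$$\mathbb E\|\hat S_j-S_j\|_1\le2\chi_{b_r}\sqrt{nk_r}+\frac{24k_r\chi_{b_r}}{a_r}\le C\Big(2^{-r/4}\frac{\sqrt{nk}}b+2^{-r/2}\frac k{ab}\Big).$$

Here we used $k_r=\lceil k/2^{r-1}\rceil\le4k2^{-r}$, which holds when $k_r\ge2$.

The best survivor and its opponent are fixed by the history. If the best survivor loses, their score difference is at most the sum of their two estimation errors. So the best surviving score falls in expectation by at most twice the displayed bound. Summing over $r$ and using $k\le2(k-1)$ completes the proof. ∎

## Appendix B: Proofs of Theorems 2 and 3

Fix the observer's input and coins. Its view is then a function of the other party's messages, so it suffices to compose their budgets. Note that $\sum_{r\ge1}2^{-r/4}/12<1/2$.

**Active Party.** Step S2 costs $a/2$. In round $r$, replacing one record changes the vector to which AP adds noise by at most $3+3k_r\chi_{b_r}\le6k_r\chi_{b_r}$ in $\ell_1$. That round therefore costs $a_r$. The total is at most $a$.

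**Passive Party.** Replacing one row changes each $F(\tilde S_j)$ by at most $4\chi_{a/4}$. Each of the $k$ draws in S3 therefore costs $8\nu\chi_{a/4}=b/(2k)$. In round $r$, the row affects a single randomized response, which costs $b_r$. The total is at most $b$. ∎

## Appendix C: Information Inequalities

In Lemmas 1–3, AP and PP hold $X,Y\in\{\pm1\}^N$. Under $P_\rho$, the pairs $(X_i,Y_i)$ are independent, with uniform marginals and $\mathbb E X_iY_i=\rho\in[0,1)$.

The probability of a transcript prefix $t$ factors as $A_t(x)B_t(y)$. Each factor is the product of one party's message probabilities. Let $\bar A_t,\bar B_t$ be their averages over uniform inputs, and define

$$\Lambda^A_t=A_t(X)/\bar A_t=2^NP_0(X\mid t),\qquad \Lambda^B_t=B_t(Y)/\bar B_t=2^NP_0(Y\mid t).$$

We use the following consequence of data processing for Kullback–Leibler divergence:

$$P(E)\ln\frac1{P'(E)}\le D(P\|P')+\ln2. \tag{1}$$

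**Lemma 1** ([8, Theorems 4 and 5 of the arXiv version]; see also [9])**.** *For every protocol, with mutual information computed under $P_\rho$,*

$$\max\big\{D(P_\rho^{T,X}\|P_0^{T,X}),\ D(P_\rho^{T,Y}\|P_0^{T,Y})\big\}\le I(X;Y)-I(X;Y\mid T)\le\rho^2I(T;X,Y).$$

Lemma 1 requires control of the leakage under $P_\rho$. The next lemma requires it only under $P_0$.

**Lemma 2 (Silent Truncation).** *Let $E$ be an event determined by $T$, let $\theta\ge0$, and let $\eta\in(0,1)$. Suppose that*

$$P_0(E)+2P_0(\Lambda_T^A>e^\theta)+2P_0(\Lambda_T^B>e^\theta)\le\eta .$$

*Then*

$$P_\rho(E)\le2\,\frac{\rho^2(2\theta+3)+\ln2}{\ln(1/\eta)} .$$

*Proof.* Put $K=2e^\theta$. At a prefix $t$ where AP speaks, $\bar A(v\mid t)=\bar A_{tv}/\bar A_t$ is a distribution on the next message $v$ that does not depend on the input.

**The modified protocol.** AP starts *active*. While active, it draws its next message $v$ as prescribed, and sends it if $\Lambda^A_{tv}\le K$. Otherwise it discards $v$ and *retires*. It then draws this message and all later ones from $\bar A(\cdot\mid t)$, without announcing the change. PP behaves symmetrically. Primes refer to this protocol, and $E_A,E_B$ are the two retirement events.

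**Its information cost.** Fix $x,y$. Write AP's new factor as $A'_t(x)=\bar A_t(\alpha_t+\mu_t)$, where the two terms correspond to being active and retired. Initially $\alpha=1$ and $\mu=0$. At AP's turns,

$$\alpha_{tv}=\mathbf 1\{\alpha_t>0,\ \Lambda^A_{tv}\le K\}\,\Lambda^A_{tv},\qquad\mu_{tv}=\mu_t+d_t,$$

where $d_t=\alpha_t-\sum_v\bar A(v\mid t)\alpha_{tv}\ge0$. Neither quantity changes at PP's turns, and $\alpha_t\le K$ always holds.

Let $\Psi_t=\mu_t^2+2\mu_t\alpha_t+2K\alpha_t$. Then $\Psi_t\ge(\alpha_t+\mu_t)^2$. Expanding gives

$$\sum_v\bar A(v\mid t)\Psi_{tv}=\Psi_t-d_t^2-2d_t(K-\alpha_t)\le\Psi_t .$$

So $\Psi$ is a supermartingale, starting at $2K$, under the transcript law $\bar A_tB'_t(y)$. Summing over complete transcripts,

$$\mathbb E'\big[A'_T(x)/\bar A_T\mid x,y\big]=\sum_t\bar A_tB'_t(y)(\alpha_t+\mu_t)^2\le2K .$$

The same holds for PP. By Jensen's inequality, $D(P'(\cdot\mid x,y)\,\|\,\bar A\bar B)\le2\ln(2K)\le2\theta+3$. Hence $I'(T;X,Y)\le2\theta+3$ under every input law.

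**Retirement under the null.** In the original protocol with fixed inputs, $1/\Lambda^A_t$ is a nonnegative supermartingale. Once $\Lambda^A_t>K$, Markov's inequality shows that $\Lambda^A_T>K/2$ with conditional probability at least $1/2$. Thus

$$P_0(\max_t\Lambda_t^A>K)\le2P_0(\Lambda_T^A>e^\theta),$$

and likewise for PP.

Couple the two protocols so that they agree until the first retirement. A retirement occurs exactly when $\Lambda^A$ or $\Lambda^B$ exceeds $K$ at some point of the original run. Consequently,

$$P_0'(E\cup E_A\cup E_B)\le\eta,\qquad P_\rho(E)\le P'_\rho(E\cup E_A)+P'_\rho(E_B).$$

**Change of measure.** Given $(T,X,Y)$, the probability of $E_A$ is $\mu_T/(\alpha_T+\mu_T)$. This depends only on $(T,X)$. So $E\cup E_A$ is a randomized test based on $(T,X)$, and the test is the same for every $\rho$. Similarly, $E_B$ is a test based on $(T,Y)$. Apply Lemma 1 to the modified protocol, and then apply (1) to each test. ∎

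For budgets of constant size, we also need a divergence bound with a better leading constant. Its proof uses the standard device of conditioning on opposite ends of the two inputs (see, e.g., [8, 9]).

**Lemma 3.** *There are absolute constants $\tau,\rho_0\in(0,1/2)$ such that the following holds. If flipping any one input bit gives $(2,1/144)$-close transcripts and $\rho\le\rho_0$, then*

$$D(P_\rho^T\|P_0^T)\le(1-\tau)N\rho^2/2 .$$

*Proof.* Work under $P_\rho$ and put $O_i=(T,X_{<i},Y_{>i})$. By the chain rule,

$$I(X;Y\mid T)\ge\sum_iI(X_i;Y_i\mid O_i).$$

Given $X_{<i}$ and $Y_{>i}$, the three blocks $X_{>i}$, $Y_{<i}$ and $(X_i,Y_i)$ are independent. So the likelihood of $O_i$ is a function of $x_i$ times a function of $y_i$. The posterior $\pi$ of $(X_i,Y_i)$ given $O_i$ therefore satisfies

$$\pi_{++}\pi_{--}=\Big(\frac{1+\rho}{1-\rho}\Big)^2\pi_{+-}\pi_{-+}.$$

Let $c_0=e^{-4}/128$ and fix a value $z$ of the pair. Its prior probability is at least $1/8$, so $P_\rho(\pi_z<c_0\mid z)\le8c_0$. The laws of $O_i$ given any two values of the pair are $(4,1/16)$-close. Hence $P_\rho(\pi_z<c_0)\le8e^4c_0+1/16=1/8$.

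With probability at least $1/2$, all four entries of $\pi$ are thus at least $c_0$. In that case $\det\pi\ge4\rho c_0^2$. The total variation distance from $\pi$ to the product of its marginals is $2\det\pi$. Pinsker's inequality now gives $I(X;Y\mid T)\ge64c_0^4N\rho^2$.

Finally, $I(X;Y)\le N(\rho^2/2+\rho^4)$. Lemma 1 proves the claim with $\tau=64c_0^4$ and $\rho_0^2=32c_0^4$. ∎

The last lemma is a version, for approximate DP, of a standard fact about local privacy [13].

**Lemma 4.** *Let $V$ be uniform on $\{\pm1\}^p$ and let $\varepsilon\le1$. Suppose that the laws of a discrete variable $O$ given any two values of $V$ are $(2\varepsilon,4\delta)$-close. Then there is $\psi(O)\ge0$ with $\mathbb E\psi\le32\delta$ and*

$$\sum_j\mathbb E[V_j\mid O]^2\le27\varepsilon^2+p\,\psi(O).$$

*Proof.* Put $f_o(v)=P(o\mid v)/P(o)$, so that $\mathbb E[V_j\mid o]=\mathbb E_v[v_jf_o(v)]$ for uniform $v$. Let $\bar f_o$ be $f_o$ clipped to $[e^{-2\varepsilon},e^{2\varepsilon}]$. Let $d(o)=\mathbb E_v|f_o-\bar f_o|$, which is at most $2$.

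Every conditional law of $O$ is $(2\varepsilon,4\delta)$-close to the marginal law. Each side of the clipping thus changes at most $4\delta$ of mass, and $\mathbb Ed(O)\le8\delta$. By Bessel's inequality,

$$\sum_j\mathbb E[V_j\mid o]^2\le2\operatorname{Var}_v(\bar f_o)+2p\,d(o)^2\le2\sinh^2(2\varepsilon)+4p\,d(o).$$

Take $\psi=4d$ and use $2\sinh^2(2\varepsilon)\le27\varepsilon^2$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Reduction to Testing

Let $N=2\lfloor n/16\rfloor$, so that $8N\le n\le16N$. Choose $1\le p\le l-1$ and an even integer $u\in[0,N]$. Given $X\in\{\pm1\}^N$ and $Y\in\{\pm1\}^{N\times p}$, we build an input with candidates $0,1,\dots,p$. It has $4N$ pairs of instances with Hessian 1. All remaining instances have $g_i=h_i=0$.

- Pair $i\le N$ has gradients $(X_i,-X_i)$. Candidate $j\ge1$ assigns it the signs $(Y_{ij},-Y_{ij})$. Candidate 0 sends the first $N/2$ of these pairs wholly left and the others wholly right.
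- The other $3N$ pairs have gradients $(1,-1)$, and every candidate separates each of them. Fix their orientations so that they contribute $2N$ to $g_j^L$ for $j\ge1$, and $2N+u$ to $g_0^L$.

Any further candidates are copies of candidate 0 and are identified with it.

Let $Y^j$ be column $j$ of $Y$. Put $Z_j=\langle X,Y^j\rangle$ and $Z_0=u$. Then $G=0$, every child has Hessian sum $4N$, and

$$L_j=\frac{(2N+Z_j)^2}{4N+\lambda}-\gamma .$$

Since $|Z_j|\le N$ and $\lambda\le16N$, every such input satisfies

$$\mathbb E[\max_jZ_j-Z_J]\le\bar R:=10R(\Pi).$$

Changing $X_i$ changes two records, so it gives $(2a,4\delta)$-close transcripts. Changing a row of $Y$ gives $(2b,4\delta)$-close transcripts. Note that $4\delta\le1/150$ and $32\delta\le\omega$.

Under $P_0$, all entries of $X$ and $Y$ are independent and uniform. Under $P^{(j)}$, the pair $(X,Y^j)$ has law $P_\rho$, and the other columns are uniform and independent of it. Treating those columns as PP's private coins lets us apply Appendix C to $(X,Y^j)$. We write $\operatorname{avg}_j$ for the average over $1\le j\le p$.

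For $\zeta\in(0,1/8]$ and $2/\zeta\le\Delta<N$, set

$$\rho=\Delta/N,\qquad Q=\Delta^2/(2N),\qquad q=(1-4\zeta)^2Q,$$

and choose $u\in[(1-3\zeta)\Delta,(1-2\zeta)\Delta]$.

Selecting a candidate with $Z_j\le(1-4\zeta)\Delta$ loses at least $\zeta\Delta$ against candidate 0. Failing to select $j$ loses at least $\zeta\Delta$ whenever $Z_j\ge(1-\zeta)\Delta$ and all other values are at most $u$. Markov's and Hoeffding's inequalities therefore give

$$\operatorname{avg}_jP_0(J=j)\le\frac{\bar R}{p\zeta\Delta}+e^{-q},\qquad P^{(j)}(J\ne j)\le\frac{\bar R}{\zeta\Delta}+pe^{-q}+e^{-\zeta^2Q}. \tag{2}$$

### D.2 A Preliminary Bound

We first show that

$$\bar R\ge c\min\{N,\sqrt{N\ln l}\}. \tag{3}$$

Choose $\zeta$ with $(1-\zeta)(1-4\zeta)^2\ge1-\tau/2$. Then choose a constant $q_0>4/\tau$ with $2e^{-q_0}+e^{-\zeta^2q_0}\le\zeta$. Take

$$p=\min\{l-1,\lfloor e^{\rho_0^2N/16}\rfloor\},$$

and define $\Delta$ by $q=\ln p+q_0$. If $n_*$ is large enough, then $\Delta\ge2/\zeta$ and $\rho^2\le8q/N\le\rho_0^2$.

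Suppose that $\bar R\le e^{-q_0}\zeta\Delta$. By (2), some $j$ has $P_0(J=j)\le2e^{-q}$ and $P^{(j)}(J=j)\ge1-\zeta$. By (1), the divergence between the two transcript laws is at least

$$(1-\zeta)(q-\ln2)-\ln2\ge(1-\tau/2)Q-2\ln2>(1-\tau)Q .$$

This contradicts Lemma 3. Hence $\bar R\ge c\Delta$. Since $q\ge\min\{\ln l,\rho_0^2N/16\}$, (3) follows.

**A testing criterion.** From now on, $p=l-1$ and $\zeta=1/8$. Fix $\beta\in(0,1/2]$. There is $c_\beta>0$ such that, for every $\Delta\in(0,N)$, either $\bar R\ge c_\beta\Delta$ or

$$\operatorname{avg}_jP_0(J=j)\le\beta/l\quad\text{and}\quad P^{(j)}(J=j)\ge1/2\ \text{ for all }j\ge1. \tag{4}$$

To see this, take a sufficiently large constant $C_\beta$. If $Q\le C_\beta\ln l$, then (3) gives the first alternative. If $Q>C_\beta\ln l$ and $\bar R\le\beta\Delta/32$, then $\Delta\ge16$ and (2) gives (4).

For each part of the theorem, it now suffices to refute (4) for an absolute constant $\beta$ and a $\Delta$ of the claimed order.

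### D.3 Proof of Part 1

**Leakage under the null.** This step is a max-information argument in the spirit of [18]. Let $e_i=\mathbb E_0[X_i\mid T,X_{<i}]$. Then $\Lambda_T^A=\prod_i(1+X_ie_i)$. Given $T$ and $X_{<i}$, the $i$th factor has mean $1+e_i^2$. Hence $\mathbb E_0[\Lambda^A_T\exp(-\sum_ie_i^2)]\le1$, and for every $\xi>0$,

$$P_0\Big(\ln\Lambda_T^A>\xi+\sum_ie_i^2\Big)\le e^{-\xi}. \tag{5}$$

The same inequality holds for $\Lambda_T^j=2^NP_0(Y^j\mid T)$, with $e_{ij}=\mathbb E_0[Y_{ij}\mid T,Y^j_{<i}]$ in place of $e_i$.

Apply Lemma 4 to each $X_i$, with output $(T,X_{<i})$. It shows that $\sum_ie_i^2$ is at most $27Na^2$ plus a nonnegative variable of mean at most $N\omega$.

Next apply Lemma 4 to row $i$ of $Y$, with output $T$ together with the earlier rows. Conditional Jensen's inequality and $p\ge l/2$ give

$$\operatorname{avg}_j\sum_i\mathbb E_0e_{ij}^2\le N(27b^2/p+32\delta)\le55N\omega. \tag{6}$$

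Put $\theta=27Na^2+2\xi$. By (5) and Markov's inequality,

$$P_0(\Lambda_T^A>e^\theta)+\operatorname{avg}_jP_0(\Lambda_T^j>e^\theta)\le2e^{-\xi}+56N\omega/\xi. \tag{7}$$

**Choice of parameters.** For constants $C_1\ge1$ and $c_2\in(0,1)$, set

$$\Gamma'=\min\{\Gamma,Na^2\},\qquad\xi=C_1\big(N(a^2+\omega)+1\big),\qquad\rho^2=\frac{c_2\Gamma'}{Na^2}.$$

Then $\Delta=\sqrt{c_2}\min\{N,\sqrt{N\Gamma}/a\}$. Since $e^{-\Gamma}=\omega/(a^2+\omega)\ge1/(1+l)$, we have

$$1/l\le2e^{-\Gamma'},\qquad e^{-\xi}\le e^{-C_1}e^{-\Gamma'},\qquad N\omega/\xi\le e^{-\Gamma'}/C_1 .$$

Assume (4), with $\beta$ small enough and $C_1$ large enough. By (7) and averaging, some $j$ satisfies the hypothesis of Lemma 2 with $E=\{J=j\}$ and $\eta=e^{-\Gamma'-8}$.

Because $\Gamma'\le a^2/\omega$ and $\rho^2\le c_2$,

$$\rho^2(2\theta+3)\le C\rho^2(Na^2+N\omega+1)\le Cc_2(\Gamma'+2),$$

where $C$ does not depend on $c_2$. Lemma 2 gives $P^{(j)}(J=j)\le2Cc_2+(\ln2)/4$. For small $c_2$ this is below $1/2$, contradicting (4). ∎

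### D.4 Proof of Part 2

Let $\Delta=\frac12\min\{N,\ln l/(ab)\}$. Fix $j$, a transcript $t$, and all pairs of $(X,Y^j)$ except the $i$th. By pure privacy, the probability of $t$ is proportional to $(1+\alpha x_i)(1+\alpha'y_i)$, where $|\alpha|\le\tanh a$ and $|\alpha'|\le\tanh b$.

Changing this pair's correlation from $0$ to $\rho$ multiplies the average probability by $1+\rho\alpha\alpha'\le e^{\rho ab}$. Changing the pairs one at a time gives

$$P^{(j)}(t)\le e^{\Delta ab}P_0(t)\le\sqrt l\,P_0(t).$$

This contradicts (4) with $\beta=1/2$. ∎

### D.5 Proof of Part 3

Here let $T=(T_1,T_2)$ denote only the first two messages. Let $D_j$ be the divergence of the law of $(T,Y^j)$ under $P^{(j)}$ from its law under $P_0$. The conditional law of $J$ given $(T,Y^j)$ is the same under both measures. So (4) with $\beta=1/4$, together with (1) and Jensen's inequality, implies

$$\operatorname{avg}_jD_j\ge\tfrac12\ln l. \tag{8}$$

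Under $P^{(j)}$, Lemma 1 and the chain rule give

$$D_j\le\rho^2\big[I(T_1;Y^j)+I(T_2;Y^j\mid T_1)+I(T;X\mid Y^j)\big].$$

We bound the three terms.

- The law of $(T_1,Y^j)$ is the same as under $P_0$. The first term is therefore at most $\mathbb E_0\ln\Lambda^j_T\le\sum_i\mathbb E_0e_{ij}^2$. By (6), its average is at most $55N\omega$.
- Under $P_0$, $T_2$ is independent of $Y^j$ given $T_1$. Using $P_0(T_2\mid T_1)$ as the reference law bounds the second term by $D_j$.
- Given $Y^j$, the bits of $X$ are independent. By the chain rule, the third term is a sum of $N$ mutual informations across $(2a,4\delta)$-DP channels with binary input. For a uniform input, Lemma 4 and $\ln(1+z)\le z$ bound each by $27a^2+\omega$. The uniform law is the average of any input law and its reflection, so by concavity any input gives at most twice this. The third term is thus at most $54N(a^2+\omega)$.

For $\rho^2\le1/2$, we obtain $\operatorname{avg}_jD_j\le218\rho^2N(a^2+\omega)$. The choice

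$$\rho^2=\min\Big\{\frac12,\ \frac{\ln l}{500N(a^2+\omega)}\Big\}$$

contradicts (8). ∎

## Appendix E: Proof of Theorem 5

**Part 1.** The sample size condition gives $\Gamma\le2\ln l\le2na^2$. So Theorem 4(1) yields the lower bound. For the upper bound, apply Theorem 1 with $k=k_*$.

If $b\le a$, then $k=1$ and $\Gamma=\ln(1+l)$. The second term vanishes. The other two are $O(\sqrt{n\Gamma}/a)$, because $n\ge\ln l/b^2$.

If $b>a$, then $k\le\min\{l,2b^2/a^2\}$. Since $\ln(1+z)\ge\min\{z,2\}/2$ for $z\ge0$,

$$k/b^2\le2\min\{1,\Gamma\}/a^2 .$$

Moreover, either $s=1$ or $s\le1+la^2/b^2$, so $\ln s\le\Gamma$. These two facts bound the first two terms. The square of the third is at most

$$\frac{2k\ln l}{a^2}\cdot\frac{k(\ln2+\ln s)}{b^2}\le\frac{8n\Gamma}{a^2}.$$

**Part 2.** The condition $b\le a\,l^{1/4}$ gives $\Gamma\ge\frac12\ln l$. Parts 1 and 2 of Theorem 4 then yield the lower bound. The upper bound follows from Theorem 1 with $k=1$ and the fact that regret never exceeds $n/2$. ∎
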